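# Linear and semidefinite formulations of factorized binary polynomial optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *factorized binary polynomial optimization*, there are $s$ blocks of $n$ binary variables, and the objective is a sum of $r$ products of linear functions, with at most one factor per block in each product. Del Pia proved that this problem is solvable in strongly polynomial time for fixed $s$ and $r$. We ask whether it also admits a small linear or semidefinite formulation, as the classes defined by acyclicity or treewidth do. We show that it does not, and that the two kinds of formulations have very different sizes. Linear formulations have polynomial size for $r=1$, and need size $2^{\Omega(n)}$ already for $s=r=2$, even to approximate the optimum within a constant factor. In contrast, for all fixed $s$ and $r$, level $O(\sqrt n\log^2(n/\epsilon))$ of the Lasserre hierarchy has relative error at most $\epsilon$. For polynomially bounded integer data, a semidefinite formulation of size $2^{O(\sqrt n\log^3n)}$ thus yields the optimal value. The exponent $1/2$ is best possible: for every $\delta>0$ there is a fixed $r$ for which every semidefinite formulation needs size $2^{\Omega(n^{1/2-\delta})}$.

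## 1 Introduction

Maximizing a polynomial over binary points is a central problem in discrete optimization, and it is strongly NP-hard. Del Pia [11] found a large tractable class by writing the objective in factorized form:

$$
\begin{aligned}
\max_{x^1,\dots,x^s}\quad & f(x):=\sum_{I\in\mathcal I}\prod_{j\in I}\langle c^{I,j},x^j\rangle\\
\text{s.t.}\quad & x^j\in\{0,1\}^{n}\qquad\forall j\in[s].
\end{aligned}\tag{F}
$$

Here $\mathcal I$ is a family of $r$ subsets of $[s]$, with repetitions allowed. We call the entries of the vectors $c^{I,j}$ the *coefficients*. Padding with zeros, we assume that all blocks have the same size $n\ge2$. We write $\operatorname{opt}(f)$ for the maximum of $f$, and $\Delta(f)$ for its maximum minus its minimum.

The algorithm in [11] enumerates cells of hyperplane arrangements, and it runs in strongly polynomial time for fixed $s$ and $r$. Several other tractable classes come with more than an algorithm. For $\beta$-acyclic hypergraphs [12], and for hypergraphs of bounded primal or incidence treewidth [4, 10], a single polyhedron of polynomial size serves all objectives on the hypergraph. It is natural to ask whether the same is true for Problem (F).

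> Does the multilinear polytope of the complete $s$-partite hypergraph have a small relaxation that is tight for all objectives with a fixed number of products?

We study this question in the model of [8], which includes all linear and semidefinite extended relaxations of that polytope. A *semidefinite formulation of size $R$* for a class of instances consists of:

- the intersection $P$ of an affine space with the cone $\mathbb S^R_+$ of positive semidefinite matrices of order $R$;
- a point $Y_x\in P$ for each binary point $x$;
- an affine function $w_f$ for each objective $f$ in the class, such that $w_f(Y_x)=f(x)$ for all $x$.

Only $w_f$ depends on the instance. The formulation is *linear* if the affine space consists of diagonal matrices, so that $R$ is the number of inequalities. Its bound is $\operatorname{val}(f):=\sup_Pw_f\ge\operatorname{opt}(f)$, and it is *exact* if equality always holds. It *solves* an instance with integer coefficients if $\operatorname{val}(f)<\operatorname{opt}(f)+1$, that is, if rounding down gives the optimal value.

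Let $\operatorname{lp}(s,r,n)$ and $\operatorname{sdp}(s,r,n)$ be the smallest sizes of a linear and of a semidefinite formulation that solves every instance of Problem (F) with integer coefficients of absolute value at most $n^3$. Any larger polynomial bound would do as well. Our main result is the following.

**Theorem 1.** *Fix $s\ge2$ and $r\ge3$. Then:*

1. $\operatorname{lp}(s,r,n)=2^{\Theta(n)}$;
2. $\operatorname{sdp}(s,r,n)\le2^{O(\sqrt n\log^3n)}$;
3. $\operatorname{sdp}(s,r,n)\ge2^{\Omega(n^{1/2-1/(r-4)}/\log^2n)}$, *if $r\ge8$ is even.*

The lower bounds are unconditional, and they hold for bilinear objectives $x^{\mathsf T}Qy$ with $Q$ of rank at most $r$. With no bound on the coefficients, we can locate exactly where linear formulations fail.

**Theorem 2.** *The instances with $r=1$ have an exact linear formulation of size $(2n)^s$. For every fixed $\rho\ge1$, a linear formulation with $\operatorname{val}(f)\le\rho\operatorname{opt}(f)$ on all instances with $s=r=2$ has size $2^{\Omega(n)}$.*

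The upper bound in Theorem 1 comes from the Lasserre hierarchy [21]. Let $\Sigma_d$ be the cone of functions on the binary cube that are sums of squares of polynomials of degree at most $d$. For $d\ge s$, level $d$ of the hierarchy is a semidefinite formulation of size at most $(sn+1)^d$. It satisfies $\operatorname{val}(f)\le b$ whenever $b-f\in\Sigma_d$.

**Theorem 3.** *For every instance of Problem (F) with real coefficients and every $\epsilon\in(0,1)$,*

$$\operatorname{opt}(f)+\epsilon\Delta(f)-f\in\Sigma_d,\qquad\text{where } d=O\big(s\,r^4\sqrt n\,\log^2(sn/\epsilon)\big).$$

*The hidden constant is absolute.*

To prove Theorem 3, we write the linear functions of each block as a convex combination of points of a slightly enlarged zonotope, with weights that are sums of squares. The weights come from a cutting-plane method in dimension at most $r$, in which each cut costs degree about $\sqrt n$.

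For the semidefinite lower bound, we construct a slack function that grows quadratically in the number of ones, while its zeros force every low-degree sum of squares to grow quartically. We pass from degree to size with a decomposition of Kothari and Lin [19], which we adapt to a one-sided noise.

With logarithmically many products, our bounds on the exponent match up to logarithmic factors.

**Corollary 1.** *Fix $s\ge2$ and let $r=2\lceil\log_2n\rceil$. Then $\log\operatorname{sdp}(s,r,n)$ is $\Omega(\sqrt n/\log^3n)$ and $O(\sqrt n\log^7n)$.*

The lower bounds also apply to *rank-1 Boolean matrix factorization*, which asks to minimize $\|A-xy^{\mathsf T}\|_F^2$ over $x,y\in\{0,1\}^n$ for a rational matrix $A$. This problem is strongly polynomial when $A$ has fixed rank [11].

**Corollary 2.** *Exact linear formulations of rank-1 Boolean matrix factorization need size $2^{\Omega(n)}$ for inputs of rank at most $3$. Exact semidefinite formulations need size $2^{\Omega(n^{1/4}/\log^2n)}$ for inputs of rank at most $9$.*

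Section 2 treats linear formulations. Sections 3 and 4 contain the upper and the lower bound for semidefinite formulations. In Section 5 we derive Theorem 1 and the corollaries. In Section 6 we compare our results with earlier work and state what remains open. Throughout, $|x|$ is the number of ones of $x$, and $\circ$ is the componentwise product.

## 2 Linear formulations

The *psd rank* of a nonnegative matrix $S$ is the least $R$ such that $S(a,x)=\operatorname{tr}(A_aB_x)$ with $A_a,B_x\in\mathbb S^R_+$. The *nonnegative rank* is defined in the same way with diagonal matrices. We use two known results.

**Fact 1** ([29, 15, 8]). *Consider a linear (respectively, semidefinite) formulation of size $R$, and a set of objectives with $\operatorname{val}(f)\le b$. The matrix with entries $b-f(x)$ has nonnegative (respectively, psd) rank at most $R+1$.*

**Fact 2** ([6, 7]). *Fix $b\ge1$. Let $S$ be a nonnegative matrix indexed by $a,x\in\{0,1\}^n$, with $S(a,x)=b$ if $\langle a,x\rangle=0$ and $S(a,x)=b-1$ if $\langle a,x\rangle=1$. Then $S$ has nonnegative rank $2^{\Omega(n)}$.*

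**Lemma 1.** *Fix $b\ge1$, and let $Q$ be an $n\times n$ matrix with unit diagonal. For $a\in\{0,1\}^n$, let $f_a(x,y):=(a\circ x)^{\mathsf T}Q(a\circ y)$. A linear formulation with $\operatorname{val}(f_a)\le b$ for all $a$ has size $2^{\Omega(n)}$.*

*Proof.* The matrix $S(a,x):=b-f_a(x,x)$ satisfies the assumptions of Fact 2. Now apply Fact 1. ∎

We therefore need matrices $Q$ of low rank and with unit diagonal, for which $x^{\mathsf T}Qy$ is bounded above by a constant. Our first construction uses squared distance matrices, which are familiar from the study of nonnegative rank [3].

**Lemma 2.** *Let $p_1,\dots,p_m$ be distinct points in $[k]^D$, and let*

$$g(x,y):=\sum_{i,j\in[m]}\big(1-2\|p_i-p_j\|^2\big)x_iy_j .$$

*Then $g\le1$ on binary points. Furthermore, $g$ is a sum of $D+2$ products with integer coefficients of absolute value at most $2Dk^2$.*

*Proof.* Let $t:=|x\circ y|$. The matrix of $g$ has unit diagonal, and its other entries are at most $-1$. Hence $g(x,y)\le t-t(t-1)\le1$. Let $\nu_i:=\|p_i\|^2$, and let $p^l$ be the vector of the $l$-th coordinates of the points. Then

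$$g(x,y)=\langle\mathbf 1-2\nu,x\rangle\langle\mathbf 1,y\rangle-\langle\mathbf 1,x\rangle\langle2\nu,y\rangle+\sum_{l\in[D]}\langle2p^l,x\rangle\langle2p^l,y\rangle.\tag{1}$$

∎

*Proof of Theorem 2.* Let $r=1$. A *literal* is a variable or one minus a variable. As in [27], linearize the $(2n)^s$ inequalities $y_1\cdots y_s\ge0$, where $y_j$ is a literal of block $j$. It suffices to write $\operatorname{opt}(f)-f$ as a nonnegative combination of these products.

Let $f=\prod_{j\in I}z_j$, where $z_j$ is linear in $x^j$, with minimum $l_j$ and maximum $u_j$. We may assume $l_j<u_j$, since otherwise $f=0$. Set $\sigma_{j,l_j}:=(u_j-z_j)/(u_j-l_j)$ and $\sigma_{j,u_j}:=1-\sigma_{j,l_j}$. These functions, and the constant $1$, are nonnegative combinations of literals of block $j$. The claim follows from

$$\operatorname{opt}(f)-f=\sum_{v\in\prod_{j\in I}\{l_j,u_j\}}\Big(\operatorname{opt}(f)-\prod_{j\in I}v_j\Big)\prod_{j\in I}\sigma_{j,v_j}.$$

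Now let $s=r=2$. Define

$$Q_{ij}:=(1+2i-2j)\,n^{3(j-i)}=\big((1+2i)n^{-3i}\big)\,n^{3j}-n^{-3i}\,\big(2jn^{3j}\big).$$

This matrix has rank at most two and unit diagonal. Its entries with $j<i$ lie in $[0,2/n^2]$, so their sum is at most $1$. Its entries with $j>i$ are at most $-n^3$.

If $|x\circ y|\le1$, then $x^{\mathsf T}Qy\le2$. Otherwise $x_iy_j=1$ for some $i<j$, and $x^{\mathsf T}Qy\le n+1-n^3\le0$. Thus $\operatorname{opt}(f_a)\le2$ for all $a$, and we apply Lemma 1 with $b=2\rho$. ∎

## 3 Upper bound for semidefinite formulations

In this section we prove Theorem 3. The main step is a statement about a single zonotope.

**Proposition 1.** *Let $z:\{0,1\}^n\to\mathbb R^r$ be affine. Assume that the convex hull $Z$ of its image is full-dimensional and that $Z=-Z$. For every $\epsilon\in(0,1)$, there are finitely many points $v_\omega\in(1+\epsilon)Z$ and functions $\sigma_\omega\in\Sigma_d$, with $d=O(r^4\sqrt n\log^2(n/\epsilon))$, such that*

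$$\sum_\omega\sigma_\omega(x)=1,\qquad\sum_\omega\sigma_\omega(x)\,v_\omega=z(x)\qquad\forall x\in\{0,1\}^n.$$

We use three elementary properties of the cones $\Sigma_d$.

- We have $\Sigma_d\cdot\Sigma_e\subseteq\Sigma_{d+e}$.
- An affine function that is nonnegative on the cube is in $\Sigma_1$. Indeed, it is a nonnegative combination of literals, and a literal equals its square.
- If $\ell$ is affine with values in $[a,b]$, and a univariate polynomial $p$ is nonnegative on $[a,b]$, then $p(\ell)\in\Sigma_{\deg p}$. Indeed, for $a<b$, the polynomial $p$ is a product of affine factors that are nonnegative on $[a,b]$ and of factors $(t-\alpha)^2+\beta^2$.

### 3.1 Estimating an affine function

The next lemma gives a partition of unity whose $k$-th member certifies that $\ell$ is within distance one of $k$. It is a polynomial counterpart of quantum amplitude estimation [5]. It is essential that the degree depends only logarithmically on the range of $\ell$.

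**Lemma 3.** *Let $\ell$ be an affine function on $\{0,1\}^n$ with minimum $0$ and maximum at most $U$, where $U\ge1$. Let $H$ be a positive integer and $\eta\in(0,1)$. There are $q_0,\dots,q_H\in\Sigma_e$ with sum $1$, where $e=O(H\sqrt n\log(nHU/\eta))$, such that*

$$q_k(\ell-k+1)+\eta\in\Sigma_e\quad(0\le k\le H),\qquad q_k(k+1-\ell)+\eta\in\Sigma_e\quad(0\le k<H).$$

*Proof.* Write $\ell=\sum_iw_iy_i$, with literals $y_i$ and $w_i\ge0$. Note that $\sum_iw_i\le U$. Let $\bar\ell:=\sum_i\min\{w_i,H+1\}\,y_i$. This function takes values in $[0,N]$, where $N:=n(H+1)$. Set

$$\delta:=\frac{\eta}{N+U},\qquad h:=\frac1{2(H+1)\sqrt n},\qquad m:=\lceil2\pi/h\rceil,\qquad b:=\lceil\log_2(2m/\delta)\rceil.$$

The function $\big(\sin(m\theta/2)/(m\sin(\theta/2))\big)^{2b}$ is an even nonnegative trigonometric polynomial of degree less than $bm$. It equals $1$ at $0$, so its mean is at least $1/(2bm)$. It is at most $4^{-b}$ for $h\le|\theta|\le\pi$. Scale it to a probability density $\mathcal K$ on the circle. The mass of $\mathcal K$ outside $(-h,h)$ is at most $2bm4^{-b}\le\delta$.

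Let $t(\theta):=N\sin^2(\theta/2)$. For $k<H$, let $J_k$ be the set of angles with $k-\frac12\le t(\theta)<k+\frac12$. Let $J_H$ consist of the remaining angles. The integral $\int_{J_k}\mathcal K(\theta-\vartheta)\,d\vartheta$ is an even trigonometric polynomial in $\theta$. Hence it equals $p_k(t(\theta))$, for a polynomial $p_k$ of degree less than $bm$. The $p_k$ are nonnegative on $[0,N]$ and have sum $1$.

If two angles are at distance less than $h$, their values of $\sqrt t$ differ by less than $\sqrt N\,h/2=1/(4\sqrt{H+1})$. On the other hand, if $t\le H$ and $t'\ge t+\frac12$, then $\sqrt{t'}-\sqrt t\ge1/(4\sqrt{H+1})$. Therefore, on $[0,N]$,

$$p_k(t)\le\delta\quad\text{if } t\le k-1,\text{ or if } k<H\text{ and } t\ge k+1.$$

Set $q_k:=p_k(\bar\ell)$ and $e:=bm$. We obtain $q_k(\bar\ell-k+1)+N\delta\in\Sigma_e$ for all $k$, and $q_k(k+1-\bar\ell)+N\delta\in\Sigma_e$ for $k<H$. Since $\ell-\bar\ell\in\Sigma_1$, the first assertion follows.

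For the second, let $k<H$, and let $i$ satisfy $w_i>H+1$. Let $\bar\ell_i$ be obtained from $\bar\ell$ by setting $y_i=1$. It takes values in $[H+1,N]$, so

$$\delta-y_iq_k=\delta(1-y_i)+y_i\big(\delta-p_k(\bar\ell_i)\big)\in\Sigma_e.$$

Summing over these $i$ with multipliers $w_i-H-1$ gives $U\delta-q_k(\ell-\bar\ell)\in\Sigma_e$. Adding $q_k(k+1-\bar\ell)+N\delta$ completes the proof. ∎

### 3.2 Proof of Proposition 1

For a linear function $\phi$ on $\mathbb R^r$, let $\|\phi\|:=\max_Z\phi$. Choose $r$ linear functions of norm at most one whose determinant is largest in absolute value, and use them as coordinates. Then $Z\subseteq[-1,1]^r$, and any $r$ linear functions of norm at most one have determinant at most one in absolute value. In particular, $|\phi(\mathbf e_i)|\le\|\phi\|$ for every $\phi$ and every standard basis vector $\mathbf e_i$. Hence $\pm\mathbf e_i\in Z$.

A *frame* is an affine bijection $u=(u_1,\dots,u_r)$ of $\mathbb R^r$. Its *anchors* are the $2r$ points $u^{-1}(\pm r\mathbf e_i)$. For every frame,

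$$(1,y)=\sum_{i\in[r]}\sum_{\pm}\frac{1\pm u_i(y)}{2r}\,\big(1,u^{-1}(\pm r\mathbf e_i)\big)\qquad\forall y\in\mathbb R^r.\tag{2}$$

We set

$$\bar\epsilon:=\epsilon/5,\qquad T:=\lceil r\log_2(8r/\bar\epsilon)\rceil+1,\qquad\eta:=\bar\epsilon\,\big(2r(4r+1)\big)^{-T}.$$

Let $e\ge1$ be the degree given by Lemma 3 for $H=4r$, $U=16r/\bar\epsilon$, and this $\eta$.

#### 3.2.1 The algorithm

We build a rooted tree. Each node is a pair $(\sigma,u)$, where $\sigma$ is a function on the cube and $u$ is a frame. Informally, $\sigma$ is concentrated on the points $x$ with $u(z(x))\in[-1,1]^r$. The root is $(1,\mathrm{id})$.

A node is a leaf if all its anchors lie in $(1+\bar\epsilon)Z$. Otherwise, choose a linear function $\phi$ with $\|\phi\|=1$ that exceeds $1+\bar\epsilon$ at some anchor. Write $\phi=\gamma_0+\sum_{i\in[r]}\gamma_iu_i$, and let $\gamma:=\max_{i\in[r]}|\gamma_i|=|\gamma_{i^*}|$. Then

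$$\gamma_0+r\gamma>1+\bar\epsilon.\tag{3}$$

**Case A: $\gamma\le\bar\epsilon/(4r)$.** The node has the single child $(\sigma,\,r\cdot\mathrm{id})$. Its anchors are the points $\pm\mathbf e_i$, so it is a leaf.

**Case B: $\gamma>\bar\epsilon/(4r)$.** Let $\ell:=2(1-\phi)/\gamma$. The function $\ell(z(x))$ has minimum $0$ and maximum $4/\gamma\le U$. Apply Lemma 3 to it. The children are $(\sigma q_k,u^k)$, for $k=0,\dots,4r$, where $u^k$ is obtained from $u$ by replacing $u_{i^*}$ with $\ell-k$.

#### 3.2.2 Correctness

**Claim 1.** *The tree has depth at most $T$.*

*Proof.* In Case B, the absolute determinant of the linear part of the frame doubles, because $|\gamma_{i^*}|=\gamma$. In particular, each $u^k$ is a frame. The linear part of the new component has norm $2/\gamma\le8r/\bar\epsilon$. After $t$ steps in Case B we thus have $2^t\le(8r/\bar\epsilon)^r$. Case A can occur only as the last step of a path. ∎

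Below, functions on $\mathbb R^r$ are evaluated at $z(x)$, and $\eta_t:=(2r)^t\eta$.

**Claim 2.** *For a node $(\sigma,u)$ of depth $t$, the functions $\sigma$, $1-\sigma$, and $\sigma(1\pm u_i)+\eta_t$, for $i\in[r]$, are in $\Sigma_{1+te}$.*

*Proof.* This holds at the root, since $Z\subseteq[-1,1]^r$. Assume that it holds for $(\sigma,u)$. Choose signs $\varsigma_i\in\{\pm1\}$ with $\gamma_i=\varsigma_i|\gamma_i|$.

Consider Case A. By (3), the number $\mu:=\gamma_0-1-\sum_{i\in[r]}|\gamma_i|$ is at least $\bar\epsilon/2$. Hence $\mu\ge\sum_{i\in[r]}|\gamma_i|$. We have the identity

$$-\mu=(1-\phi)+\sum_{i\in[r]}|\gamma_i|(1+\varsigma_iu_i).$$

Multiplying it by $\sigma/\mu$ shows that $\eta_t-\sigma\in\Sigma_{2+te}$. The claim for the child follows from

$$\sigma(1\pm rz_i)+r\eta_t=\sigma+r(\eta_t-\sigma)+r\sigma(1\pm z_i).$$

Consider Case B, and note that $1-q_k\in\Sigma_e$. The functions $\sigma q_k$ and $1-\sigma q_k=(1-\sigma)+\sigma(1-q_k)$ have the required form. For $i\ne i^*$ we use

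$$\sigma q_k(1\pm u_i)+\eta_t=q_k\big(\sigma(1\pm u_i)+\eta_t\big)+\eta_t(1-q_k).$$

For the new component we use

$$\sigma q_k\big(1\pm(\ell-k)\big)+\eta=\sigma\Big(q_k\big(1\pm(\ell-k)\big)+\eta\Big)+\eta(1-\sigma).$$

By Lemma 3, this covers every case except $k=4r$ with the minus sign. For that case, write

$$4r+1-\ell=\lambda+\sum_{i\in[r]}\frac{2|\gamma_i|}\gamma(1+\varsigma_iu_i),\qquad\lambda:=4r+1-\frac2\gamma\Big(1-\gamma_0+\sum_{i\in[r]}|\gamma_i|\Big).$$

By (3) we have $\lambda\ge0$. The multipliers $2|\gamma_i|/\gamma$ have sum at most $2r$. Hence $\sigma(4r+1-\ell)+\eta_{t+1}\in\Sigma_{1+te}$. It remains to multiply by $q_{4r}$ and add $\eta_{t+1}(1-q_{4r})$. ∎

Let $\omega$ range over the choices of a leaf $(\sigma,u)$, an index $i\in[r]$, and a sign. Define

$$\tilde\sigma_\omega:=\frac{\sigma(1\pm u_i)+\eta_T}{2r}\in\Sigma_{1+Te},\qquad\tilde v_\omega:=u^{-1}(\pm r\mathbf e_i)\in(1+\bar\epsilon)Z.$$

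The functions $\sigma$ at the leaves have sum $1$. By (2),

$$\sum_\omega\tilde\sigma_\omega\,(1,\tilde v_\omega)=(1,z)+\theta\,(1,\bar v),$$

where $\bar v$ is the average of the $\tilde v_\omega$, and $\theta$ is $\eta_T$ times the number of leaves. There are at most $(4r+1)^T$ leaves, so $\theta\le\bar\epsilon$.

Set $\sigma_\omega:=\tilde\sigma_\omega/(1+\theta)$ and $v_\omega:=(1+\theta)\tilde v_\omega-\theta\bar v$. The two identities in Proposition 1 hold, and $v_\omega\in(1+2\bar\epsilon)(1+\bar\epsilon)Z\subseteq(1+\epsilon)Z$.

#### 3.2.3 Degree

Since $Z$ is full-dimensional, $r\le n$. Let $\Lambda:=\log(n/\epsilon)$. We have $T=O(r\Lambda)$ and $\log(1/\eta)=O(r^2\Lambda)$. Hence $e=O(r^3\sqrt n\,\Lambda)$ and $1+Te=O(r^4\sqrt n\,\Lambda^2)$. This proves Proposition 1. ∎

### 3.3 Proof of Theorem 3

For $j\in[s]$, let the rows of $A_j$ be a basis of the span of the vectors $c^{I,j}$, for $I\ni j$. There are at most $r$ rows. We ignore blocks with no rows, since $f$ does not depend on them. The map $z^j:=A_j(x^j-\frac12\mathbf 1)$ satisfies the assumptions of Proposition 1. Let $Z_j$ be the corresponding zonotope.

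We have $f=g(z^1,\dots,z^s)$, where $g$ is affine in each argument. With $\mu:=\operatorname{opt}(f)-\Delta(f)/2$, it follows that $|g-\mu|\le\Delta(f)/2$ on $Z_1\times\dots\times Z_s$.

Let $\epsilon':=\epsilon/s$. For $v\in Z_j$, the point $(1+\epsilon')v$ is the affine combination of $v$ and $-v$ with multipliers $1+\epsilon'/2$ and $-\epsilon'/2$. Thus, on the product of the sets $(1+\epsilon')Z_j$,

$$g\le\mu+(1+\epsilon')^s\Delta(f)/2\le\operatorname{opt}(f)+\epsilon\Delta(f)=:b.$$

Apply Proposition 1 to each $z^j$, with accuracy $\epsilon'$. Since $g$ is affine in each argument,

$$b-f(x)=\sum_{\omega_1,\dots,\omega_s}\big(b-g(v^1_{\omega_1},\dots,v^s_{\omega_s})\big)\prod_{j\in[s]}\sigma^j_{\omega_j}(x^j).$$

The right-hand side is in $\Sigma_d$ for the stated $d$. ∎

## 4 Lower bound for semidefinite formulations

In this section we prove an extended version of part 3 of Theorem 1.

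**Theorem 4.** *Let $n\ge8$ and $m:=\lfloor n/4\rfloor$. Let $D,k$ be positive integers with $k^D\ge m$, and let $M:=2Dk^2$. Suppose that a semidefinite formulation of size $R$ solves all instances with $s=2$, $r=2D+4$, and integer coefficients of absolute value at most $100M$. Then, with an absolute hidden constant,*

$$\log(nMR)=\Omega\Big(\frac{\sqrt n}{M^{1/4}\log^2n}\Big).$$

### 4.1 The instances

Let $g$ be the function in Lemma 2. For $x=(x',x'')$ and $y=(y',y'')$ in $\{0,1\}^m\times\{0,1\}^m$, define

$$f(x,y):=g(x',y')+g(x'',y'')-|x'|\,|y''|.$$

The last term can be merged with the second product in (1). Hence $f$ is a sum of $2D+4$ products, with integer coefficients of absolute value at most $M$.

If $x'=0$ or $y''=0$, then one of the two copies of $g$ vanishes. Otherwise the last term is at most $-1$. In both cases $f\le1$, by Lemma 2.

For $z=(z',z'')$, let $F(z):=1-f(z,z)$. Let $\mathcal W$ be the set of nonzero $z$ with $|z'|\le1$ and $|z''|\le1$. Direct evaluation gives

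$$F(0)=1,\qquad F=0\text{ on }\mathcal W,\qquad0\le F(z)\le1+M|z|^2.\tag{4}$$

In particular, $\operatorname{opt}(f)=1$.

### 4.2 A degree bound

We now show that no sum of squares of low degree satisfies (4), even approximately. Symmetrization and Markov's inequality were used in this way for the function $(|z|-1)(|z|-2)$ by Kaniewski, Lee, and de Wolf [18]; see also [22].

**Lemma 4.** *Let $G\in\Sigma_d$ satisfy $G(0)\ge1$, $G\le1/16$ on $\mathcal W$, and $G(z)\le2+M|z|^2$ for all $z\in\{0,1\}^{2m}$. Then $d\ge\sqrt m/(51M^{1/4})$.*

*Proof.* Clearly $d\ge1$. Let $\tau:=m/d^2$. We may assume $\tau\ge1$.

Write $G=\|\psi\|^2$, where $\psi$ is a vector of multilinear polynomials of degree at most $d$. Let $p(z):=\langle\psi(0),\psi(z)\rangle/G(0)$. Then $p(0)=1$ and $p^2\le G$ on the cube.

For $\alpha,\beta\in[0,m]$, let $P(\alpha,\beta)$ be the expectation of $p(z)$ when the entries of $z'$ and $z''$ are independent, with means $\alpha/m$ and $\beta/m$ respectively. This is a polynomial of degree at most $d$. Since $|p|\le1/4$ on $\mathcal W$,

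$$\partial_\alpha\partial_\beta P(0,0)=\frac1{m^2}\sum_{i,j\in[m]}\big(p(\mathbf e_i,\mathbf e_j)-p(\mathbf e_i,0)-p(0,\mathbf e_j)+p(0,0)\big)\ge\frac14.\tag{5}$$

Since $|p(z)|\le2\sqrt M(1+|z|)$,

$$|P(\alpha,\beta)|\le2\sqrt M(1+\alpha+\beta)\le\frac{2\sqrt M}\tau(\tau+\alpha)(\tau+\beta).\tag{6}$$

We claim that a univariate polynomial $q$ of degree at most $d$, with $|q(\alpha)|\le a(\tau+\alpha)$ on $[0,m]$, satisfies $|q'(0)|\le18a$. To see this, define a polynomial $w$ of degree $d-1$ by

$$w\big(m\sin^2(\theta/2)\big):=\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^2.$$

Then $w(0)=1$ and $0\le w(\alpha)\le\min\{1,\tau/\alpha\}$. Thus $|qw|\le2a\tau$ on $[0,m]$. Markov's inequality states that a polynomial of degree $e$ bounded by $1$ on $[0,m]$ has derivative bounded by $2e^2/m$ there. It gives $|(qw)'(0)|\le16a$ and $|q(0)w'(0)|\le2a$, which proves the claim.

Apply the claim to (6), first in $\alpha$ and then in $\beta$. With (5) we obtain $1/4\le648\sqrt M/\tau$. Hence $\tau\le51^2\sqrt M$. ∎

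### 4.3 Deletion noise

Kothari and Lin [19, Lemma 3.3] showed that random bit flips turn a bounded positive semidefinite matrix function into an approximate square of low degree. Bit flips do not suit our purpose, because they create ones and so destroy (4). We need a version for a noise that only deletes ones. The recursion on variances and the dyadic thresholds in the proof below are theirs. We give a complete argument, since deletion noise does not preserve the uniform measure.

Let $\xi$ be a random binary vector with independent entries, each equal to $0$ with probability $\epsilon\in(0,1)$. For a function $B$ on the cube, let $\mathcal DB(x):=\mathbb E\,B(x\circ\xi)$. We write $\|\cdot\|_1$ for the trace norm, and $\|B\|_\infty$ for the largest operator norm of a value of $B$. Let $\mathcal M_d$ be the set of functions $\Gamma\Gamma^{\mathsf T}$, where $\Gamma$ is a matrix of polynomials of degree at most $d$, with any number of columns. This set is a convex cone.

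**Lemma 5.** *Let $B:\{0,1\}^N\to\mathbb S^R_+$, let $L$ be a positive integer, and let $d\ge(8\log_2L+4)^2L/\epsilon$. There is $\tilde B\in\mathcal M_d$ such that, for uniform $x$,*

$$\mathbb E_x\|\mathcal DB(x)-\tilde B(x)\|_1\le(3/4)^LR\,\|B\|_\infty.$$

*Proof.* We split the noise into $L$ steps. Define $\kappa\in(0,1)$ by $\kappa^L=(1-\epsilon)/(1+\epsilon)$, and let $p_k:=\kappa^k/(1+\kappa^k)$. Let $X_0$ be uniform. Obtain $X_k$ from $X_{k-1}$ by keeping each one independently with probability $p_k/p_{k-1}$. Since $p_L/p_0=1-\epsilon$, we have $\mathcal DB(X_0)=\mathbb E[B(X_L)\mid X_0]$.

We write $\mathbb E_k$ for the expectation given $X_0,\dots,X_k$. The standardized bits

$$\chi_{k,i}:=\frac{X_{k,i}-p_k}{\sqrt{p_k(1-p_k)}}$$

satisfy $\mathbb E_{k-1}\chi_{k,i}=\sqrt\kappa\,\chi_{k-1,i}$.

For $C:\{0,1\}^N\to\mathbb S^R_+$, let $\Phi_k(C):=\big(R\,\|C\|_\infty\,\mathbb E\operatorname{tr}C(X_k)\big)^{1/2}$. Then $\mathbb E\operatorname{tr}C(X_k)\le\Phi_k(C)\le R\|C\|_\infty$. We prove, by induction on $k=0,\dots,L$, that for every $C$ there is $\tilde C\in\mathcal M_d$ with

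$$\mathbb E\,\|\mathbb E_0C(X_k)-\tilde C(X_0)\|_1\le(3/4)^k\Phi_k(C).\tag{7}$$

The case $k=L$ gives the lemma. For $k=0$, take $\tilde C=0$. From now on, let $k\ge1$.

**An orthogonal expansion.** Let $\psi_{i,h}:=\mathbb E_{k-h+1}\chi_{k,i}-\mathbb E_{k-h}\chi_{k,i}$ for $h\in[k]$, and let $\psi_{i,k+1}:=\mathbb E_0\chi_{k,i}$. These variables are orthogonal, have mean zero, and sum to $\chi_{k,i}$. The numbers $\mathbb E\psi_{i,h}^2$ form a probability distribution on $[k+1]$. It gives mass $1-\kappa^t$ to $[t]$, for $t\le k$.

Let $V:=C(X_k)^{1/2}$. Expanding $V$ in the products of the $\chi_{k,i}$ gives

$$V=\sum_{T\subseteq[N]}\ \sum_{h\in[k+1]^T}\hat V_T\,\psi_h,\qquad\psi_h:=\prod_{i\in T}\psi_{i,h_i}.\tag{8}$$

The $\psi_h$ are pairwise orthogonal. For $t\le k$, the *$t$-prefix* of $h$ is its restriction to $\{i\in T:h_i\le t\}$. Let $N_t(h)$ be the size of this set. We have

$$\mathbb E_{k-t}[\psi_h\psi_{h'}]=0\quad\text{if $h$ and $h'$ have different $t$-prefixes.}\tag{9}$$

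Indeed, the coordinates are conditionally independent. In some coordinate $i$, one of the two factors is $\psi_{i,a}$ with $a\le t$, and the other is determined by $X_0,\dots,X_{k-a}$.

**Splitting the expansion.** Let $J:=\lfloor\log_2k\rfloor$ and $\beta_j:=64j^22^j$. A term of (8) has *class* $j\in\{0,\dots,J\}$ if $j$ is the least index with $N_{2^j}(h)>\beta_j$. It has class $*$ if there is no such index. Accordingly, write $V=V_*+V_0+\dots+V_J$.

Let $t=2^j$. Membership in class $j$ depends only on the $t$-prefix, and $\sum_{h>t}\psi_{i,h}=\kappa^{t/2}\chi_{k-t,i}$. Hence $V_j$ is a function of $X_{k-t},\dots,X_k$. By the Markov property, $\mathbb E_{k-t}[V_jV_j^{\mathsf T}]=C_j(X_{k-t})$ for some function $C_j$ with values in $\mathbb S^R_+$. By (9), we have $C_j(X_{k-t})\preceq\mathbb E_{k-t}C(X_k)$, so $\|C_j\|_\infty\le\|C\|_\infty$. Again by (9),

$$\mathbb E_0C(X_k)=\mathbb E_0[V_*V_*^{\mathsf T}]+\sum_{j=0}^J\mathbb E_0C_j(X_{k-2^j}).\tag{10}$$

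**Class $0$.** Since $\beta_0=0$, we have $V_0=V-\bar V$, where $\bar V:=\mathbb E_{k-1}V$. Let $c:=\|C\|_\infty$. Then $V^2\preceq\sqrt c\,V$, and so

$$C_0(X_{k-1})=\mathbb E_{k-1}[V^2]-\bar V^2\preceq\sqrt c\,\bar V-\bar V^2\preceq\tfrac c4\,\mathrm{Id}.$$

Also $\mathbb E\operatorname{tr}C_0(X_{k-1})\le\mathbb E\operatorname{tr}C(X_k)$. Therefore $\Phi_{k-1}(C_0)\le\Phi_k(C)/2$.

**Classes $j\ge1$.** Fix $T$, and draw $h\in[k+1]^T$ with probability $\mathbb E\psi_h^2$. Then $N_t(h)$ is binomial with mean $\mu_t:=|T|(1-\kappa^t)$, and $\mu_{2t}\le2\mu_t$.

By the Chernoff bound, a binomial variable with mean $\mu$ lies at or beyond $\beta$, on the side away from $\mu$, with probability at most

$$\exp\big(-\beta\ln(\beta/\mu)+\beta-\mu\big)\le\exp\big(-(\sqrt\beta-\sqrt\mu)^2\big).$$

Class $j$ requires both $N_{2^{j-1}}\le\beta_{j-1}$ and $N_{2^j}>\beta_j$. If $\mu_{2^{j-1}}\ge(8j-4)^22^{j-1}$, the first event has probability at most $e^{-8\cdot2^j}$. Otherwise $\mu_{2^j}\le(8j-4)^22^j$, and the same bound holds for the second event.

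By orthogonality, $\mathbb E\|V_j\|_F^2\le e^{-8\cdot2^j}\,\mathbb E\|V\|_F^2$. Therefore $\Phi_{k-2^j}(C_j)\le e^{-4\cdot2^j}\Phi_k(C)$.

**Class $*$.** Write $V_*=V'+V''$, where $V'$ collects the terms with $|T|\le d$. Once the deletion coins are fixed, $V'$ is a polynomial of degree at most $d$ in $X_0$. Hence $\mathbb E_0[V'V'^{\mathsf T}]\in\mathcal M_d$.

By concavity, $1-\kappa^t\ge(1-\kappa^L)t/L\ge\epsilon t/L$ for $t\le L$. Thus $|T|>d$ implies $\mu_{2^J}\ge(8J+4)^22^J$. For such $T$, the event $N_{2^J}\le\beta_J$ has probability at most $e^{-16\cdot2^J}\le e^{-8k}$. It follows that $\mathbb E\|V''\|_F^2\le e^{-8k}\,\mathbb E\|V\|_F^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|V_*V_*^{\mathsf T}-V'V'^{\mathsf T}\|_1=\mathbb E\|V_*V''^{\mathsf T}+V''V'^{\mathsf T}\|_1\le2e^{-4k}\Phi_k(C).$$

**The induction step.** In (10), replace $V_*$ with $V'$, and apply the induction hypothesis to each $C_j$. Let $\lambda:=\frac43e^{-4}<\frac1{40}$. The total error is at most $\Phi_k(C)$ times

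$$2e^{-4k}+\frac12\Big(\frac34\Big)^{k-1}+\sum_{j=1}^Je^{-4\cdot2^j}\Big(\frac34\Big)^{k-2^j}\le\Big(\frac34\Big)^k\Big(2\lambda+\frac23+\sum_{j\ge1}\lambda^{2^j}\Big)\le\Big(\frac34\Big)^k.$$

This proves (7). ∎

### 4.4 Proof of Theorem 4

We use the first $4m$ variables of each block, and set the others to zero. For a permutation $\pi$ of $[4m]$, let $x_\pi:=(x_{\pi(1)},\dots,x_{\pi(2m)})$. The formulation solves each instance $100f(x_\pi,y_\pi)$, so its bound on that instance is less than $101$. We apply Fact 1 with $b=102$ and keep the columns with $x=y$. This shows that

$$S(\pi,x):=F(x_\pi)+0.02$$

has psd rank at most $R':=R+1$. By (4), its entries are at most $U:=2+4Mm^2$.

Every matrix of psd rank at most $R'$ with entries at most $U$ has a factorization $S(\pi,x)=\operatorname{tr}(A_\pi B(x))$ of order $R'$ with $\|A\|_\infty\|B\|_\infty\le R'U$; see [9] and [13, Corollary 6.8]. Fix such a factorization. Let $L$ be the least integer with

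$$(4m+1)R'^2U(3/4)^L\le0.01,$$

so that $L=O(\log(nMR))$. Apply Lemma 5 with $\epsilon=0.01$ and $d:=\lceil100L(8\log_2L+4)^2\rceil$, and let $\tilde B\in\mathcal M_d$ be the resulting function.

For $z\in\{0,1\}^{2m}$, let $x^{\pi,z}$ have entry $z_i$ in position $\pi(i)$ and entry $1-z_i$ in position $\pi(2m+i)$. With $\pi$ uniform, define

$$G(z):=\mathbb E_\pi\operatorname{tr}\big(A_\pi\tilde B(x^{\pi,z})\big).$$

Since $x^{\pi,z}$ is affine in $z$ and $A_\pi\succeq0$, we have $G\in\Sigma_d$.

For each $z$, the vector $x^{\pi,z}$ is uniform among the vectors with $2m$ ones. Its density with respect to the uniform measure on $\{0,1\}^{4m}$ is at most $4m+1$. Moreover, $\operatorname{tr}(A_\pi\mathcal DB(x^{\pi,z}))=\mathcal DF(z)+0.02$. By Lemma 5 and the choice of $L$,

$$|G(z)-\mathcal DF(z)-0.02|\le0.01\qquad\forall z\in\{0,1\}^{2m}.$$

By (4), we have $\mathcal DF(0)=1$ and $\mathcal DF(z)\le1+M|z|^2$. If $z\in\mathcal W$, then $z\circ\xi\in\mathcal W\cup\{0\}$, and $z\circ\xi=0$ with probability at most $0.01$. Thus $\mathcal DF\le0.01$ on $\mathcal W$.

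Hence $G$ satisfies the assumptions of Lemma 4, and $d\ge\sqrt m/(51M^{1/4})$. If $L\ge n$, the theorem is immediate. Otherwise $d=O(L\log^2n)$, and the theorem follows. ∎

## 5 Proofs of main results

An instance with two blocks is also an instance with $s\ge2$ blocks. It therefore suffices to prove the lower bounds for $s=2$.

*Proof of Theorem 1.* For part 1, convex combinations of all binary points give an exact linear formulation of size $2^{sn}$. For the lower bound, let $Q_{ij}:=1-2(i-j)^2$, which is the case $D=1$ of Lemma 2. The objectives $f_a$ of Lemma 1 have three products, integer coefficients of absolute value at most $2n^2\le n^3$, and optimal value at most $1$. We apply Lemma 1 with $b=2$.

For part 2, every instance considered satisfies $\Delta(f)\le2rn^{4s}$. Apply Theorem 3 with $\epsilon=1/(4rn^{4s})$. For fixed $s$ and $r\le n$, the Lasserre hierarchy solves all these instances at a level $d=O(r^4\sqrt n\log^2n)$. The size of this formulation is at most

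$$(sn+1)^d=2^{O(r^4\sqrt n\log^3n)}.\tag{11}$$

For part 3, apply Theorem 4 with $D=(r-4)/2\ge2$ and $k=\lceil m^{1/D}\rceil$. Then $M=O(n^{2/D})$. Hence $100M\le n^3$ for large $n$, and $M^{1/4}=O(n^{1/(r-4)})$. ∎

*Proof of Corollary 1.* The upper bound is (11). For the lower bound, apply Theorem 4 with $k=2$ and $D=\lceil\log_2n\rceil-2$, so that $M=O(\log n)$. ∎

*Proof of Corollary 2.* All the instances in our lower bounds have the form $x^{\mathsf T}Qy$, with $Q$ of rank at most $r$. The matrix $A:=(Q+\mathbf 1\mathbf 1^{\mathsf T})/2$ has rank at most $r+1$. For binary $x,y$, we have $\|A-xy^{\mathsf T}\|_F^2=\|A\|_F^2-x^{\mathsf T}Qy$. We now use the instances of Theorem 2, and those of Theorem 4 with $D=2$. ∎

## 6 Comparison with known results

**Lower bounds for the full polytope.** The correlation polytope has exponential linear extension complexity [14] and stretched exponential semidefinite extension complexity [23]. Nearly exponential and exponential semidefinite bounds for constraint satisfaction problems were obtained recently in [19, 25]. These results concern formulations for an NP-hard class of objectives. They leave open the possibility of a small relaxation that is tight on the factorized objectives.

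The inequalities used in [14, 23] are quadratic functions of a single linear function, so they may seem to have low rank. However, their two factors involve the same variables. This is excluded in Problem (F), and it leads to NP-hard problems [17]. Copying the variables and penalizing disagreement, as in [11], produces a matrix of rank $\Omega(n)$. Lemma 2 replaces this penalty with one of fixed rank.

**Tractable problems with no small formulation.** Perfect matching needs exponential linear [26] and semidefinite [24] formulations. Nearly exponential bounds hold for some explicit matroids [25]. Problem (F) differs from these examples in that its semidefinite size is $2^{n^{\Omega(1)}}$ for $r\geq 8$, and yet far below its linear size. Superpolynomial gaps between linear and semidefinite formulations, for a restricted set of objectives, already appear in [6].

**The Lasserre hierarchy.** General quadratic objectives on the cube need a linear number of levels [16]. We refer to [28] for error bounds on general polynomials, and to [2] for additive approximation of low-rank objectives on the sphere. Degrees close to $\sqrt n$ were known for certain symmetric quadratic functions [18, 22, 20]. Kaniewski, Lee, and de Wolf [18] also used quantum query algorithms to approximate the slack matrix of the perfect matching polytope with psd rank $2^{n^{1/2+\epsilon}}$. Theorem 3 needs no symmetry and holds for arbitrary real coefficients. We are not aware of an earlier sublinear bound on the level that solves bilinear instances of fixed rank.

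**What remains open.** For a given even $r\ge8$, our bounds on $\log\operatorname{sdp}(s,r,n)$ differ by a factor $n^{1/(r-4)}$, up to logarithms. For $2\le r\le7$, we do not know whether semidefinite formulations of polynomial size exist. Finally, Theorem 3 yields the optimal value only after rounding, at a level that depends on the bit length of the data. We do not know whether a sublinear level is exact for all real coefficients.
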